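# PID Saddle-Point Flows Beyond Equality Constraints and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centorrino, Hoteit, Balta and Lygeros showed that PID feedback on Lagrange multipliers generates a Riemannian saddle-point flow, which is contracting for strongly convex costs and affine equality constraints. We extend both results to constraints $h(x)\in C$ with $C$ closed and convex. This answers their question of how to apply derivative action to inequality constraints. For equalities, our contraction rate improves theirs by a factor that can be arbitrarily large, and it is within a factor of five of optimal. We then remove convexity of the cost and affinity of the constraints. For a class of nonconvex problems described by two constants, we determine, up to the boundary, exactly which PID gains guarantee global convergence. Under a Polyak–Łojasiewicz inequality on the feasible set and uniform smoothness bounds, the convergence is exponential.

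## 1 Introduction

We consider optimization problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)\in C, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz derivatives and $C\subseteq\mathbb R^m$ is nonempty, closed and convex. This covers equalities, inequalities, conic constraints and their combinations.

For $C=\{0\}$, Centorrino, Hoteit, Balta and Lygeros [1] generate the multiplier by a PID controller. They identify the closed loop, called the PID saddle-point flow (PID-SPF), with a Riemannian saddle-point flow of the augmented Lagrangian [1, Theorem 4.1]. They also prove that it contracts for all gains when $f$ is strongly convex and smooth and $h$ is affine with full row rank [1, Theorem 4.2]. We study how far these conclusions extend.

*Literature review:* The feedback interpretation used in [1] is developed in [3]. For strongly convex costs and affine constraints, exponential stability and contraction without derivative action are proved in [4, 5, 6], with sharper rates for equalities in [7]. Passivity-based modifications of primal-dual dynamics appear in [8], and a heuristic PID rule for inequalities in [9].

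The closest work is the sequel [2] to [1]. It treats inequalities by anti-windup PI control. There a derivative term would create a nonsmooth algebraic loop, and the design of a PID scheme for inequalities is left open [2, Remark 1]. For nonlinear equalities, [2] proves local exponential stability.

Global convergence without convexity is known for a different controller, feedback linearization [10], and for proximal multiplier methods with large penalties [11, 12]. From the latter we take the idea of correcting the augmented Lagrangian to obtain a Lyapunov function. State-dependent multiplier estimates go back to Fletcher [13], and Lipschitz bounds on them are used in [10].

*Contributions:* We apply the PID law to the residual between $h(x)$ and a slack variable, which the derivative term turns into a controller state. The resulting flow is well posed without any constraint qualification and is a projected Riemannian saddle-point flow (Theorem 4.1).

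Under the assumptions of [1], the flow contracts for every $C$ and all positive gains (Theorem 4.2). For $C=\{0\}$ we recover the contractivity in [1, Theorem 4.2] with a better rate. On general convex programs, the flow converges without a rank condition (Theorem 4.3).

For nonconvex costs and nonlinear constraints, we give an explicit gain condition for convergence from every initial state (Theorem 4.4). Outside the closure of this gain region, a problem in the same class has a periodic orbit (Theorem 4.5).

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $J_h$ for the Jacobian of $h$, and $\mathrm j$ for the imaginary unit.

**Normal Cones.** The projection onto $C$ is $\Pi_C$. The normal cone at $s\in C$ is $N_C(s)=\{\lambda \mid \lambda^\top(s'-s)\le0\ \forall s'\in C\}$. It is monotone: $(\lambda_1-\lambda_2)^\top(s_1-s_2)\ge0$ whenever $\lambda_k\in N_C(s_k)$. If a curve $s(\cdot)$ in $C$ is differentiable at an interior time $t$, then

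$$\lambda^\top\dot s(t)=0\quad\text{for all }\lambda\in N_C(s(t)), \tag{2}$$

because $\lambda^\top s(\cdot)$ is maximal at $t$.

**Contraction.** A flow is *contracting with rate $c>0$* in a norm $\|\cdot\|_P$ if any two solutions satisfy $\|z_1(t)-z_2(t)\|_P\le e^{-ct}\|z_1(0)-z_2(0)\|_P$. We use this form because our vector field can be discontinuous.

**Two Classical Results.** The first is the strict Kalman–Yakubovich–Popov lemma [14], specialized to the system matrices $(-I,I)$.

**Lemma 2.1.** *Let $\Phi(\chi,\chi')$ be a real quadratic form on $\mathbb R^k\times\mathbb R^k$, extended to complex vectors as a Hermitian form. Suppose that $\Phi(\chi,\mathrm j\omega\chi)<0$ and $\Phi(0,\chi)<0$ for all $\omega\in\mathbb R$ and $\chi\in\mathbb C^k\setminus\{0\}$. Then $\Phi(\chi,\chi')+2\chi^\top X\chi'$ is negative definite for some real symmetric $X$.*

**Lemma 2.2** ([15, Chapter 2]). *Let $\mathcal D$ be a uniformly bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values. Then $\chi'\in\mathcal D(\chi)$ has an absolutely continuous solution on $[0,1]$ from every initial point.*

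## 3 Problem Formulation

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$.

**Definition 3.1 (KKT point).** A pair $(x,\lambda)$ is a *KKT point* of (1) if $h(x)\in C$, $\lambda\in N_C(h(x))$ and $\nabla_x\mathcal L(x,\lambda)=0$.

As in [1, 3], the plant is $\dot x=-\nabla_x\mathcal L(x,\lambda)$ with input $\lambda$. For $C=\{0\}$, the controller of [1] is

$$\lambda=\xi+k_py+k_d\dot y,\qquad \dot\xi=k_iy, \tag{3}$$

with $y=h(x)$. For a general set $C$, the target value of $h(x)$ is unknown, and $\lambda$ must lie in a normal cone.

> *How should (3) act on a general constraint, and which gains make the closed loop converge globally?*

## 4 PID Saddle-Point Flows for General Constraints

### 4.1 Slack PID-Saddle-Point Flow

As in Rockafellar's augmented Lagrangian [16], we introduce a slack $s\in C$. We apply (3) to $y=h(x)-s$ and require $\lambda\in N_C(s)$. This gives the *slack PID-SPF*

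$$\begin{cases}\dot x=-\nabla f(x)-J_h(x)^\top\lambda,\\ k_d\dot y=\lambda-\xi-k_py,\\ \dot\xi=k_iy,\end{cases}\qquad \lambda\in N_C(s),\quad s:=h(x)-y. \tag{4}$$

Its state $z=(x,y,\xi)$ lies in the closed set $\mathcal Z=\{z\mid h(x)-y\in C\}$, so $x$ need not be feasible. A *solution* is a locally absolutely continuous curve in $\mathcal Z$ that satisfies (4) almost everywhere. Unless stated otherwise, $k_i,k_d>0$ and $k_p\ge0$.

**Theorem 4.1 (Well-posedness and saddle-point structure).**

*(i) From every point of $\mathcal Z$, (4) has a unique maximal solution. It depends continuously on the initial state and can be continued as long as it stays bounded. For almost every $t$,*

$$\lambda=\operatorname*{arg\,min}_{\lambda'\in N_C(s)}\ \frac12\|\nabla_x\mathcal L(x,\lambda')\|^2+\frac1{2k_d}\|\lambda'-\xi-k_py\|^2. \tag{5}$$

*(ii) The equilibria are exactly the points $(x,0,\xi)$ such that $(x,\xi)$ is a KKT point.*

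*(iii) Let $\mathcal L_{\rm aug}(x,s,\xi)=f(x)+\xi^\top(h(x)-s)+\frac{k_p}2\|h(x)-s\|^2$. In the coordinates $(x,s,\xi)$, the flow is*

$$M(x)\begin{bmatrix}\dot x\\ \dot s\end{bmatrix}\in-\nabla_{(x,s)}\mathcal L_{\rm aug}-\{0\}\times N_C(s),\qquad \dot\xi=k_i\nabla_\xi\mathcal L_{\rm aug},$$

*where $M(x)\succ0$ is the matrix of the metric $\|dx\|^2+k_d\|J_h(x)dx-ds\|^2$.*

*Proof.* We begin with (i). Set $\zeta=(x,\sqrt{k_d}\,y,\xi)$ and $\sigma(\zeta)=h(x)-y$. Then (4) reads

$$\dot\zeta=F(\zeta)-J_\sigma(\zeta)^\top\lambda,\qquad\lambda\in N_C(\sigma(\zeta)),$$

where $F=(-\nabla f,\,-(\xi+k_py)/\sqrt{k_d},\,k_iy)$ is locally Lipschitz. Since $J_\sigma=[J_h,\ -I/\sqrt{k_d},\ 0]$, we have $\|J_\sigma^\top\lambda\|\ge\|\lambda\|/\sqrt{k_d}$, whatever the rank of $J_h$. The rest follows the usual theory of projected dynamics (see, e.g., [17]).

For existence, replace $\lambda$ by $\lambda_\varepsilon=(\sigma-\Pi_C\sigma)/\varepsilon$. Work in a ball around the initial point on which $\|F\|\le K$. Along the resulting ODE,

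$$\frac{d}{dt}\frac\varepsilon2\|\lambda_\varepsilon\|^2=F^\top J_\sigma^\top\lambda_\varepsilon-\|J_\sigma^\top\lambda_\varepsilon\|^2 .$$

This is negative when $\|\lambda_\varepsilon\|>K\sqrt{k_d}$. Since $\lambda_\varepsilon(0)=0$, we get $\|\lambda_\varepsilon\|\le K\sqrt{k_d}$. The solutions $\zeta_\varepsilon$ are therefore uniformly Lipschitz on a common interval.

Along a sequence $\varepsilon\to0$, we have $\zeta_\varepsilon\to\zeta$ uniformly and $\lambda_\varepsilon\to\lambda$ weakly in $L^2$. The bound on $\lambda_\varepsilon$ gives $\sigma(\zeta)\in C$. The integrated equation passes to the limit. So do the inequalities $\lambda_\varepsilon^\top(s'-\Pi_C\sigma(\zeta_\varepsilon))\le0$ for $s'$ in a countable dense subset of $C$. Hence $\zeta$ is a solution.

For any solution, (2) gives $\dot\zeta\perp J_\sigma^\top\lambda$. Thus $\|\dot\zeta\|\le\|F\|$ and $\|\lambda\|\le\sqrt{k_d}\|F\|$, and bounded solutions can be continued. For two solutions in a bounded set, Lipschitz continuity of $J_\sigma$ gives

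$$(\zeta_1-\zeta_2)^\top J_\sigma(\zeta_1)^\top\lambda_1\ge\lambda_1^\top\big(\sigma(\zeta_1)-\sigma(\zeta_2)\big)-K'\|\zeta_1-\zeta_2\|^2\ge-K'\|\zeta_1-\zeta_2\|^2,$$

and likewise with the indices exchanged. Grönwall's inequality yields uniqueness and continuous dependence.

The gradient of the strongly convex objective in (5) at $\lambda'=\lambda$ is $-J_h\dot x+\dot y=-\dot s$. By (2) it is orthogonal to all of $N_C(s)$, which proves (5).

For (ii), a constant curve solves (4) exactly when $y=0$, $\lambda=\xi\in N_C(h(x))$ and $\nabla_x\mathcal L(x,\xi)=0$.

For (iii), use $\dot y=J_h\dot x-\dot s$. The two rows of the inclusion become $\dot x=-\nabla f-J_h^\top(\xi+k_py+k_d\dot y)$ and $\xi+k_py+k_d\dot y\in N_C(s)$. Also $\nabla_\xi\mathcal L_{\rm aug}=y$. Together these are (4). ∎

**Remark 4.1 (Comparison with [1, 2]).** Formula (5) resolves the algebraic loop by expressing $\lambda$ as a function of the state. For $C=\{0\}$ it is a linear solve, and (4) is the PID-SPF of [1]. For $C=\mathbb R^m_{\le0}$ it is a nonnegative least-squares problem in the coordinates with $s_k=0$. In that case, setting $k_d=0$ and $k_p>0$ in (4) gives $\lambda=\max\{0,\xi+k_ph(x)\}$ and $\dot\xi=(k_i/k_p)(\lambda-\xi)$. This is the anti-windup PI law of [2].

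### 4.2 Convergence Analysis in Convex Settings

We first use the assumptions of [1].

**Assumption (Convexity and affine constraints).**

- (A1) $f$ is $\rho$-strongly convex and $\nabla f$ is $L$-Lipschitz.
- (A2) $h(x)=Ax-b$, with $a_{\min}I\preceq AA^\top\preceq a_{\max}I$ and $a_{\min}>0$.

Set $A^+=A^\top(AA^\top)^{-1}$ and $\gamma=k_p+L/a_{\min}$.

**Theorem 4.2 (Contractivity).** *Assume (A1), (A2) and $k_i>0$, and consider either of the following cases.*

*(a) $C$ is arbitrary and $k_p,k_d>0$. Set*
$$\nu=\min\Big\{\rho,\frac{k_p}{k_d}\Big\},\qquad \vartheta=\frac{k_d}{k_p}+\frac1{2\sqrt{\rho a_{\min}k_p}}.$$

*(b) $C=\{0\}$ and $k_p,k_d\ge0$. Set*
$$\nu=\min\Big\{\rho,\frac{\rho+k_pa_{\max}}{1+k_da_{\max}}\Big\},\qquad\vartheta=\frac1\nu.$$

*Then (4) is contracting with rate*

$$c=\Big(\frac1\nu+2\vartheta+\frac\gamma{k_i}\Big)^{-1}. \tag{6}$$

*With $\alpha=2c/k_i$, the norm on differences of states is*

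$$\|\delta z\|_P^2=\|\delta x\|^2+k_d\|\delta y\|^2+k_i^{-1}\|\delta\xi\|^2+2\alpha\,\delta\xi^\top\big((A^+)^\top\delta x+k_d\,\delta y\big).$$

*Proof.* We adapt the cross-term construction of [1, 4], choosing a cross term whose derivative does not contain the multiplier.

Let $\delta$ denote the difference of two solutions. By (A1), $\delta\nabla f=B\,\delta x$ for a symmetric matrix $B=B(t)$ with $\rho I\preceq B\preceq LI$. Put

$$\eta=\begin{bmatrix}\delta x\\ \delta y\end{bmatrix},\quad \mathcal M=\begin{bmatrix}I&0\\0&k_dI\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B&0\\0&k_pI\end{bmatrix},\quad E=\begin{bmatrix}A^+\\ I\end{bmatrix},\quad D=\eta^\top\mathcal B\eta .$$

Let $\mathcal S$ be $\mathbb R^{n+m}$ in case (a) and the graph of $A$ in case (b). This subspace contains $\eta$ and the range of $E$. We claim that

$$\mathcal B\succeq\nu\mathcal M\ \text{ on }\mathcal S,\qquad E^\top\mathcal BE\preceq\gamma I,\qquad \delta y^\top E^\top\mathcal M\eta\le\vartheta D. \tag{7}$$

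The first bound is immediate in case (a). In case (b), it holds because $(\rho+k_pr)/(1+k_dr)$ is monotone in $r\in[0,a_{\max}]$. The second follows from $\|A^+\|^2\le1/a_{\min}$.

For the third bound, in case (a) the left side is at most $\|\delta x\|\|\delta y\|/\sqrt{a_{\min}}+k_d\|\delta y\|^2\le\vartheta D$. In case (b) it equals $\delta x^\top A^+A\,\delta x+k_d\|\delta y\|^2$, which is at most $\eta^\top\mathcal M\eta\le D/\nu$.

By (7), $E^\top\mathcal ME\preceq(\gamma/\nu)I$. The form $\|\cdot\|_P^2$ is therefore positive definite on $\mathcal S\times\mathbb R^m$, because

$$\frac{\alpha^2k_i\gamma}{\nu}=\frac{4c^2\gamma}{k_i\nu}\le c^2\Big(\frac1\nu+\frac\gamma{k_i}\Big)^2<1 .$$

From (4), $\mathcal M\dot\eta=-\mathcal B\eta-(0,\delta\xi)-(A^\top\delta\lambda,-\delta\lambda)$. Monotonicity of $N_C$ and $AA^+=I$ give

$$\eta^\top\mathcal M\dot\eta\le-D-\delta y^\top\delta\xi,\qquad E^\top\mathcal M\dot\eta=-E^\top\mathcal B\eta-\delta\xi .$$

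Using $\delta\dot\xi=k_i\delta y$, $\alpha k_i=2c$ and (7), we obtain

$$\frac12\frac d{dt}\|\delta z\|_P^2+c\|\delta z\|_P^2\le\Big(-1+\frac c\nu+2c\vartheta\Big)D-\frac\alpha2\|\delta\xi\|^2-\alpha\,\delta\xi^\top E^\top(\mathcal B-2c\mathcal M)\eta .$$

Since $c\le\nu$, we have $-\mathcal B\preceq\mathcal B-2c\mathcal M\preceq\mathcal B$ on $\mathcal S$. The last term is thus at most

$$\alpha\sqrt{\gamma D}\,\|\delta\xi\|\le\frac\alpha2\|\delta\xi\|^2+\frac{c\gamma}{k_i}D .$$

By (6), the total is nonpositive. Finally, (A1) and (A2) ensure that a KKT point exists. Comparison with this equilibrium shows that all solutions are bounded, hence global. ∎

The condition $k_p>0$ in case (a) is necessary. Near a strictly inactive inequality, the corresponding multiplier vanishes and $k_d\ddot y_k+k_p\dot y_k+k_iy_k=0$.

**Remark 4.2 (Comparison with the rate of [1]).** The rate in [1, Theorem 4.2] is

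$$c_0=\frac{a_{\min}}{4(1+k_da_{\max})}\min\Big\{\frac{k_i}{L+k_pa_{\max}},\frac\rho{a_{\max}}\Big\}.$$

In case (b), $c\ge\frac14\min\{\nu,k_i/\gamma\}\ge c_0$. The ratio is unbounded: for $k_p=0$ and $k_i\to\infty$, it tends to $4a_{\max}/(3a_{\min})$.

For $n>m\ge2$, no rate valid on the whole class exceeds $5c$. Take $A$ with both $a_{\min}$ and $a_{\max}$ among its squared singular values $a$, and take $f=\beta\|x\|^2/2$ with $\beta\in\{\rho,L\}$. The spectrum of the flow contains $-\beta$ and the roots of $(1+k_da)X^2+(\beta+k_pa)X+k_ia$. A quadratic $p_2X^2+p_1X+p_0$ with positive coefficients has a root with real part at least $-\min\{p_1/(2p_2),\,2p_0/p_1\}$. Any valid rate $c'$ therefore satisfies $c'\le\nu$ and $c'\le2k_i/\gamma$, which gives $1/c\le5/c'$.

Convergence alone needs neither strong convexity nor a rank condition.

**Theorem 4.3 (General convex programs).** *Let $k_p,k_i,k_d>0$. Suppose that (1) has a KKT point and that $\mathcal L(\cdot,\lambda)$ is convex for every $\lambda\in\bigcup_{s\in C}N_C(s)$. Then every solution of (4) converges to an equilibrium.*

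*Proof.* Let $(x^\star,\lambda^\star)$ be a KKT point, and set

$$U=\tfrac12\|x-x^\star\|^2+\tfrac{k_d}2\|y\|^2+\tfrac1{2k_i}\|\xi-\lambda^\star\|^2 .$$

By convexity,

$$\begin{aligned}\dot U&\le\mathcal L(x^\star,\lambda)-\mathcal L(x,\lambda)+y^\top(\lambda-\lambda^\star)-k_p\|y\|^2\\&=-\big[\mathcal L(x,\lambda^\star)-\mathcal L(x^\star,\lambda^\star)\big]-(\lambda-\lambda^\star)^\top(s-h(x^\star))-k_p\|y\|^2 .\end{aligned}$$

All three terms in the last line are nonpositive, so the solution is bounded and global.

By continuous dependence, $U$ is constant along the solution starting from any accumulation point. Along that solution the three terms vanish. Hence $y=0$ and $\lambda=\xi$ is constant. Moreover, $\mathcal L(x,\xi)=\mathcal L(x,\lambda^\star)+(\xi-\lambda^\star)^\top h(x)$ is constant. Since $\dot x=-\nabla_x\mathcal L(x,\xi)$, it follows that $\dot x=0$.

The accumulation point is thus an equilibrium. Centering $U$ at it shows that the whole solution converges. ∎

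### 4.3 Convergence Analysis in Nonconvex Settings

We now replace (A1) and (A2) by a condition that involves no convexity.

**Assumption (Lipschitz multiplier estimate).**

- (B1) There are $a,\ell>0$ and an $\ell$-Lipschitz map $\hat\lambda:\mathbb R^n\to\mathbb R^m$ such that
$$\sqrt a\,\|\lambda-\hat\lambda(x)\|\le\|\nabla_x\mathcal L(x,\lambda)\|\quad\text{for all }x\in\mathbb R^n,\ \lambda\in\mathbb R^m.$$
- (B2) The optimal value $f^\star$ of (1) is finite.

Condition (B1) holds if $J_hJ_h^\top\succeq aI$ and the least-squares multiplier $-(J_hJ_h^\top)^{-1}J_h\nabla f$ is $\ell$-Lipschitz. Under (A2), it therefore holds for every $f$ with $L$-Lipschitz gradient, with $a=a_{\min}$ and $\ell=L/\sqrt{a_{\min}}$. Section 5 gives nonlinear examples that use a different $\hat\lambda$.

For $k_i>\ell^2$, define

$$\kappa^\star=\min_{\ell^2/k_i<\theta<1}\kappa_\theta,\qquad \kappa_\theta=\sqrt{k_i\Big(k_d+\frac1{a(1-\theta)}\Big)}-\sqrt{k_d\Big(k_i-\frac{\ell^2}\theta\Big)} . \tag{8}$$

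The minimum is attained, since $\kappa_\theta$ has slope $-\infty$ at the left endpoint and tends to $+\infty$ at the right endpoint.

**Theorem 4.4 (Global convergence without convexity).** *Assume (B1), (B2), and*

$$k_i>\ell^2,\qquad k_p>\kappa^\star. \tag{9}$$

*There are a continuous $V:\mathcal Z\to\mathbb R_{\ge0}$ and a constant $\varepsilon>0$, the latter depending only on $a$, $\ell$ and the gains, with the following properties.*

*(i) Every solution of (4) is global and satisfies*

$$\int_0^\infty\big(\|\nabla_x\mathcal L(x,\lambda)\|^2+\|h(x)-s\|^2\big)\,dt\le\frac{V(z(0))}\varepsilon .$$

*Each of its accumulation points is an equilibrium. If $f$ has bounded sublevel sets on the feasible set, every solution is bounded and approaches the set of equilibria.*

*(ii) Suppose also that $J_h$ is bounded, that $g(x):=\nabla_x\mathcal L(x,\hat\lambda(x))$ is Lipschitz, and that for some $\mu>0$ the Polyak–Łojasiewicz inequality*

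$$\|\nabla_x\mathcal L(x,\lambda)\|^2\ge2\mu\,(f(x)-f^\star) \tag{10}$$

*holds for all feasible $x$ and all $\lambda\in N_C(h(x))$. Then there are $K,c>0$ such that every solution satisfies*

$$\|z(t)-z_\infty\|\le K\sqrt{V(z(0))}\,e^{-ct}$$

*for an equilibrium $z_\infty$ whose primal part is a global minimizer.*

*Proof.* **Step 1: Dissipation.** Along a solution, define

$$v=\dot y,\qquad q=\hat\lambda(x)-\xi-k_py,\qquad d=q-k_dv,\qquad u=\dot q+k_pv+k_iy .$$

Then $d=\hat\lambda(x)-\lambda$ and $u=\frac d{dt}\hat\lambda(x)$. By (B1), almost everywhere,

$$\sqrt a\,\|d\|\le\|\dot x\|,\qquad\|u\|\le\ell\|\dot x\|. \tag{11}$$

By (2), $\nabla f^\top\dot x=-\|\dot x\|^2-\lambda^\top(v+\dot s)=-\|\dot x\|^2-\lambda^\top v$. Hence

$$\frac d{dt}\mathcal L_{\rm aug}=-\|\dot x\|^2-k_d\|v\|^2+k_i\|y\|^2 .$$

Take the quadratic form $Q$ and the constant $\varepsilon$ from Lemma A.1, and set

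$$V=\mathcal L_{\rm aug}-f^\star+Q(y,q).$$

By (11), $\theta\|u\|^2/\ell^2+(1-\theta)a\|d\|^2\le\|\dot x\|^2$. Lemma A.1 therefore gives

$$\dot V\le-\varepsilon\big(\|\dot x\|^2+\|y\|^2+\|v\|^2+\|q\|^2\big). \tag{12}$$

**Step 2: Bounds on $V$.** Substituting $\xi=\hat\lambda(x)-q-k_py$ gives

$$V=f(x)+\hat\lambda(x)^\top y+\frac\ell{2\sqrt a}\|y\|^2-f^\star+R(y,q),$$

where $R(y,q)=Q(y,q)-y^\top q-\frac12(k_p+\ell/\sqrt a)\|y\|^2$. The form $R$ is a linear combination of $\|y\|^2$, $y^\top q$ and $\|q\|^2$. Its coefficients depend only on $a$, $\ell$ and the gains.

To show that $R$ is positive definite, apply Step 1 to the scalar problem

$$f(x)=\tfrac12\ell\sqrt a\,x^2,\qquad h(x)=\sqrt a\,x,\qquad C=\{0\},\qquad\hat\lambda(x)=-\ell x .$$

For this problem, $V=R(y,q)$ and $(y,q)$ are linear coordinates on $\mathcal Z$. The flow satisfies $(1+k_da)\ddot x+(\ell\sqrt a+k_pa)\dot x+k_iax=0$, so all solutions tend to zero. Integrating (12) shows that $R>0$ away from the origin. Summing over coordinates gives the same for every $m$.

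Return to the given problem. Lemma A.2 provides a point $\bar x$ with $h(\bar x)=s$ and $\|\bar x-x\|\le\|y\|/\sqrt a$ such that

$$f(\bar x)-f^\star+R(y,q)\ \le\ V\ \le\ f(\bar x)-f^\star+R(y,q)+\frac\ell{\sqrt a}\|y\|^2 . \tag{13}$$

Since $\bar x$ is feasible, $V\ge0$.

**Step 3: Proof of (i).** By (12), $\dot z=(\dot x,v,k_iy)$ is square integrable on the maximal interval of existence. This excludes escape in finite time. Integrating (12) gives the stated bound.

Moreover, $\int_t^{t+1}\|\dot z\|\to0$. By continuous dependence, the solution starting from any accumulation point is constant.

Finally, (13) and $V\le V(z(0))$ bound $y$, $q$ and $f(\bar x)$. If the feasible sublevel sets are bounded, then $\bar x$ is bounded, and so are $x$ and $\xi$.

**Step 4: Proof of (ii).** Below, $K_1,K_2$ do not depend on the solution. We have

$$g(x)=-\dot x+J_h(x)^\top d,\qquad \nabla_x\mathcal L(\bar x,\lambda)=g(\bar x)+J_h(\bar x)^\top\big(\hat\lambda(x)-\hat\lambda(\bar x)-d\big).$$

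The additional assumptions and (11) give $\|\nabla_x\mathcal L(\bar x,\lambda)\|\le K_1(\|\dot x\|+\|y\|)$. Since $\lambda\in N_C(s)=N_C(h(\bar x))$, inequality (10) applies at $\bar x$. With (13), this gives, almost everywhere,

$$V\le K_2\big(\|\dot x\|^2+\|y\|^2+\|q\|^2\big).$$

Thus $\dot V\le-2cV$ with $c=\varepsilon/(2K_2)$.

By (12) and Cauchy–Schwarz, $\int_t^{t+1}\|\dot z\|$ is at most a constant times $\sqrt{V(z(0))}\,e^{-ct}$. Summing over unit intervals gives the estimate. The limit is an equilibrium with $V=0$, so (13) yields $f(x_\infty)=f^\star$. ∎

The gain region (9) cannot be enlarged, except possibly by its boundary $k_p=\kappa^\star$.

**Theorem 4.5 (Sharpness of the gain condition).** *Let $a,\ell>0$. Suppose that $k_i\le\ell^2$, or that $k_i>\ell^2$ and $k_p<\kappa^\star$. Then there are real-analytic $f:\mathbb R^5\to\mathbb R$ and $h:\mathbb R^5\to\mathbb R^3$ such that, with $C=\{0\}$:*

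- *(B1) and (B2) hold;*
- *$f$ has bounded sublevel sets on the feasible set;*
- *(4) has a nonconstant periodic solution.*

*Proof.* **Step 1: The frequency.** Write $Y=k_i-k_d\omega^2$. We claim that some $\omega>0$ satisfies

$$Y^2+k_p^2\omega^2<\big(\ell+\omega/\sqrt a\big)^2\,Y. \tag{14}$$

The right side minus the left side is $k_i(\ell^2-k_i)+2k_i\ell\omega/\sqrt a+O(\omega^2)$. So if $k_i\le\ell^2$, any small $\omega>0$ works.

Otherwise, let $\theta$ attain the minimum in (8). With $\beta_1,\beta_2$ as in the Appendix, set

$$\omega^2=\sqrt{\frac{k_i(k_i-\beta_1)}{k_d(k_d+\beta_2)}} .$$

The equation $d\kappa_\theta/d\theta=0$ is equivalent to $\beta_1'(\theta)+\omega^2\beta_2'(\theta)=0$. For this fixed $\omega$, the same $\theta$ therefore minimizes the convex function $\beta_1+\omega^2\beta_2$ on $(0,1)$. Its minimum is $(\ell+\omega/\sqrt a)^2$. Identity (15) in the Appendix now gives $Y^2+(\kappa^\star)^2\omega^2=(\ell+\omega/\sqrt a)^2Y$, and (14) follows.

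In both cases $Y>0$. Let $\Gamma>1$ be the ratio of the right side of (14) to its left side.

**Step 2: The problem.** Write $x=(p,w)$ with $p\in\mathbb C\times\mathbb R=\mathbb R^3$ and $w\in\mathbb C$. Identify $\mathbb C$ with $\mathbb C\times\{0\}$, and use real inner products throughout. Define a unit vector and a reflection by

$$e(w)=\frac{(2w,\ 1-|w|^2)}{1+|w|^2},\qquad S(w)=I-2e(w)e(w)^\top .$$

For constants $\varphi\in\mathbb C$ and $\psi\in\mathbb R$ chosen below, let

$$h(p,w)=\sqrt a\,S(w)p+\varphi w,\qquad f(p,w)=-\tfrac12\ell\sqrt a\;p^\top S(w)p+\psi|w|^2+|w|^4 .$$

Then $\nabla_p\mathcal L=\sqrt a\,S(w)(\lambda-\ell p)$, so (B1) holds with $\hat\lambda=\ell p$.

On the feasible set, $\|p\|=|\varphi w|/\sqrt a$ and $f=|w|^4+O(|w|^2)$. This gives (B2) and bounded sublevel sets.

Let $\mathcal R_t$ multiply all complex coordinates by $e^{\mathrm j\omega t}$. Then $f(\mathcal R_tx)=f(x)$ and $h(\mathcal R_tx)=\mathcal R_th(x)$.

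**Step 3: The orbit.** Put $r=(\Gamma-1)^{-1/2}$ and

$$w_0=1,\quad p_0=re^{-\mathrm j\pi/4},\quad\lambda_0=\Big(\ell+\frac\omega{\sqrt a}\Big)p_0,\quad y_0=\frac{\lambda_0}{k_p-\mathrm jY/\omega},\quad\xi_0=\frac{k_iy_0}{\mathrm j\omega}.$$

On $\mathbb C$, the reflection $S(1)$ acts by $\zeta\mapsto-\bar\zeta$. Hence $S(1)p_0=-\mathrm jp_0$, and at $(p_0,w_0,\lambda_0)$ we have

$$\nabla_p\mathcal L=-\mathrm j\omega p_0 .$$

Choose $\varphi$ so that $h(p_0,w_0)=y_0$. Then choose $\psi$ so that $G:=\nabla_w\mathcal L(p_0,w_0,\lambda_0)\in\mathbb C$ has zero real part. This is possible because $\psi$ contributes $2\psi$ to $G$.

Differentiating $\mathcal L(\mathcal R_tx_0,\lambda_0)=f(x_0)+\lambda_0^\top\mathcal R_ty_0$ at $t=0$ gives

$$-\omega^2r^2+\omega\operatorname{Im}G=\lambda_0^\top(\mathrm j\omega y_0)=-Y|y_0|^2=-\Gamma\omega^2r^2 .$$

Thus $G=-\mathrm j\omega$, and $-\nabla_x\mathcal L(x_0,\lambda_0)=\mathrm j\omega x_0$.

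By construction, $\lambda_0=\xi_0+k_py_0+\mathrm j\omega k_dy_0$ and $\mathrm j\omega\xi_0=k_iy_0$. Therefore $z(t)=\mathcal R_t(x_0,y_0,\xi_0)$ solves (4), with $\lambda(t)=\mathcal R_t\lambda_0$. ∎

## 5 Examples

### 5.1 Bilevel and Model-Constrained Optimization

Let $x=(x_1,x_2)$ and $h(x)=Tx_2+\phi(x_1)$, where $T$ is invertible with smallest singular value $\sigma$. Suppose that $\nabla_{x_2}f$ is $L$-Lipschitz in $x$. Since $\nabla_{x_2}\mathcal L=\nabla_{x_2}f+T^\top\lambda$, condition (B1) holds with

$$\hat\lambda=-T^{-\top}\nabla_{x_2}f,\qquad a=\sigma^2,\qquad\ell=L/\sigma .$$

Whenever the optimal value is finite, Theorem 4.4(i) applies with gains that do not depend on $\phi$. No global bound on the derivatives of $\phi$ is needed.

For $T\succ0$, the constraint $h=0$ is the optimality condition for the lower-level cost $\frac12x_2^\top Tx_2+\phi(x_1)^\top x_2$. The noise-free bilevel model of [1, Section 5.2], which does not satisfy (A1), has this form with $\phi$ affine.

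### 5.2 The Benefit of Derivative Action

Steps 2 and 3 of the proof of Theorem 4.5 remain valid for $k_d=0$. In that case, for $k_i>\ell^2$, inequality (14) has a solution exactly when

$$k_p<\frac{k_i}{\sqrt{a(k_i-\ell^2)}} .$$

To converge on the whole class, a PI controller must therefore increase $k_p$ at least like $\sqrt{k_i/a}$.

Derivative action removes this requirement. For $k_i>2\ell^2$, taking $\theta=\frac12$ in (8) gives

$$\kappa^\star\le\frac1a\sqrt{\frac{k_i}{k_d}}+2\ell^2\sqrt{\frac{k_d}{k_i}} .$$

With $k_d=k_i/(2a\ell^2)$, every $k_p>2\sqrt2\,\ell/\sqrt a$ suffices, however large $k_i$ is.

For instance, let $a=\ell=1$ and $k_i=100$. PI control can cycle for every $k_p\le10$. With $k_d=50$, condition (9) holds for every $k_p>\sqrt{5200}-70\approx2.11$.

## 6 Discussion and Conclusion

Treating the slack as a controller state extends the PID saddle-point flow of [1] to every closed convex constraint set. The Riemannian structure is preserved, and so is contractivity for all positive gains. Without convexity, the gains also determine whether the flow converges, and (9) is the exact worst-case condition on the class (B1)–(B2), up to its boundary.

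Three questions are left open: (i) the boundary case $k_p=\kappa^\star$; (ii) a version of Theorem 4.4 that involves only the active constraints, since (B1) forces $J_h$ to have full row rank everywhere; and (iii) the corresponding gain region after time discretization.

## A Appendix

We prove the two lemmas used in Theorem 4.4. For $\theta\in(\ell^2/k_i,1)$, put

$$\beta_1=\frac{\ell^2}\theta<k_i,\qquad\beta_2=\frac1{a(1-\theta)} .$$

With $Y=k_i-k_d\omega^2$, expanding in powers of $\omega^2$ gives

$$Y^2+\kappa_\theta^2\omega^2-(\beta_1+\beta_2\omega^2)Y=\Big(\sqrt{k_i(k_i-\beta_1)}-\omega^2\sqrt{k_d(k_d+\beta_2)}\Big)^2 . \tag{15}$$

**Lemma A.1 (Storage function of the controller).** *Assume (9), and let $\theta$ attain the minimum in (8). There are $\varepsilon\in(0,1)$ and a form*

$$Q(y,q)=X_{11}\|y\|^2+2X_{12}y^\top q+X_{22}\|q\|^2,$$

*depending only on $a$, $\ell$ and the gains, with the following property. For absolutely continuous curves $y,q$ in $\mathbb R^m$, set $v=\dot y$, $d=q-k_dv$ and $u=\dot q+k_pv+k_iy$. Then, almost everywhere,*

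$$\dot Q+k_i\|y\|^2-k_d\|v\|^2\le(1-\varepsilon)\Big(\frac{\|u\|^2}{\beta_1}+\frac{\|d\|^2}{\beta_2}\Big)-\varepsilon\big(\|y\|^2+\|v\|^2+\|q\|^2\big).$$

*Proof.* By summing over coordinates, it suffices to treat $m=1$. We apply Lemma 2.1 with $\chi=(y,q)$, $\chi'=(v,\dot q)$ and

$$\Phi=k_i|y|^2-k_d|v|^2-|u|^2/\beta_1-|d|^2/\beta_2 .$$

**Step 1: Infinite frequency.** If $\chi=0$, then $\Phi\le-k_d|v|^2-|\dot q+k_pv|^2/\beta_1$. This is negative unless $\chi'=0$.

**Step 2: Finite frequencies.** Let $\chi'=\mathrm j\omega\chi$ with $\chi\ne0$. If $y=0$, then $d=q\ne0$ and $\Phi<0$.

Otherwise, $u-\mathrm j\omega d=(Y+\mathrm jk_p\omega)y$. By Cauchy–Schwarz,

$$(Y^2+k_p^2\omega^2)|y|^2\le(\beta_1+\beta_2\omega^2)\big(|u|^2/\beta_1+|d|^2/\beta_2\big).$$

Hence

$$\Phi\le\Big(Y-\frac{Y^2+k_p^2\omega^2}{\beta_1+\beta_2\omega^2}\Big)|y|^2 .$$

By (15), this is negative: for $\omega\ne0$ because $k_p>\kappa_\theta>0$, and for $\omega=0$ because $k_i>\beta_1$.

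**Step 3: Conclusion.** Lemma 2.1 gives $X$ such that $\Phi+\dot Q$ is negative definite in $(y,q,v,\dot q)$. It remains so after adding the terms proportional to $\varepsilon$, if $\varepsilon$ is small. ∎

**Lemma A.2 (Restoring feasibility).** *Under (B1), for all $x\in\mathbb R^n$ and $y\in\mathbb R^m$ there is $\bar x$ with*

$$h(\bar x)=h(x)-y,\qquad\|\bar x-x\|\le\frac{\|y\|}{\sqrt a},\qquad\big|f(\bar x)-f(x)-\hat\lambda(x)^\top y\big|\le\frac{\ell\|y\|^2}{2\sqrt a}.$$

*Proof.* **Step 1: Admissible directions.** Fix $y$, and define

$$\mathcal D(\chi)=\big\{\delta\ \big|\ J_h(\chi)\delta=-y,\ \ \nabla f(\chi)^\top\delta=\hat\lambda(\chi)^\top y,\ \ \|\delta\|\le\|y\|/\sqrt a\big\}.$$

This map is uniformly bounded and has closed graph and convex values. We show that its values are nonempty.

Write $J=J_h(\chi)$ and $g=\nabla f(\chi)+J^\top\hat\lambda(\chi)$. Applying (B1) with $\lambda=\hat\lambda(\chi)+\eta/\tau$ gives

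$$\sqrt a\,\|\eta\|\le\|\tau g+J^\top\eta\|$$

for all $\eta\in\mathbb R^m$ and $\tau\ne0$. By continuity it also holds for $\tau=0$.

Thus $\tau g+J^\top\eta\mapsto-y^\top\eta$ is a well-defined linear functional on a subspace of $\mathbb R^n$, with norm at most $\|y\|/\sqrt a$. Its representing vector $\delta$ satisfies $J\delta=-y$ and $g^\top\delta=0$. Hence $\delta\in\mathcal D(\chi)$.

**Step 2: Integration.** By Lemma 2.2, there is a solution of $\chi'\in\mathcal D(\chi)$ with $\chi(0)=x$. The point $\bar x=\chi(1)$ has the first two properties. Finally,

$$\big|f(\bar x)-f(x)-\hat\lambda(x)^\top y\big|=\Big|\int_0^1\big(\hat\lambda(\chi(\tau))-\hat\lambda(x)\big)^\top y\,d\tau\Big|\le\int_0^1\frac{\ell\tau\|y\|^2}{\sqrt a}\,d\tau=\frac{\ell\|y\|^2}{2\sqrt a}.\qquad∎$$
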